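# Meta-Learning Through Kinks: The Optimal Complexity of MAML with ReLU-Type Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for model-agnostic meta-learning (MAML) assume that each sample's gradient step is smooth. For ReLU networks, on which MAML is usually run, this step is discontinuous. We show that back-propagation then computes the wrong meta-gradient even with unlimited data, and can point uphill. We then determine the cost of optimising the true population objective. For a class of kinked losses that includes ReLU networks with regular data, finding a point with $\mathbb E\|\nabla\mathcal J\|^2\le\delta$ takes exactly $\Theta(\delta^{-3/2-1/k})$ gradient calls, where $k$ is the order of smoothness of the population Hessian. For Lipschitz Hessians the rate is $\Theta(\delta^{-5/2})$. The upper bound is independent of the dimension, the number of tasks and, at a fixed total step length, the number of adaptation steps. The lower bound covers all randomised algorithms with local access to the losses, including those that reuse samples.

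## 1 Introduction

MAML (Finn et al., 2017) seeks an initialisation from which a few gradient steps solve a new task. Tutunov et al. (2020) cast it as a compositional problem with inner map
$$g_\xi(x)=x-\alpha\nabla\ell(x;\xi).$$
They obtained an $\mathcal O(\delta^{-9/4})$ guarantee for their solver C-ADAM, proposed it as a rate for adapting deep networks, and left multi-step adaptation open.

That guarantee requires every $g_\xi$ to be Lipschitz and smooth. The accompanying experiments use ReLU networks, for which $g_\xi$ jumps whenever a unit switches. Averaging over the data can make the objective smooth again, but the jumps contribute to its gradient and automatic differentiation misses them. The question that motivated the compositional approach therefore remains: how fast can one meta-learn with losses of this kind?

We answer it for a class defined by two properties. Population losses are smooth, while the *squared* change of a sample gradient is, on average, at most proportional to the distance travelled. Our contributions are as follows.

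- **An optimal solver.** K-MAML (kink-aware MAML) uses $\mathcal O(\delta^{-3/2-1/k})$ gradients, for any task distribution and any number of adaptation steps (Theorem 1).
- **A matching lower bound.** No algorithm with local access does better, and there is no logarithmic gap (Theorem 2). In particular, the exponent $9/4$ is unattainable on this class when $k=1$.
- **Consequences for networks.** We verify the assumptions for shallow networks and a family of deep ones. We also give a one-neuron problem on which back-propagated MAML ascends its objective (Section 4).

As in the compositional formulation, the adaptation steps in our objective use population gradients. Theorem 2 is a worst-case result over the class and makes no claim about one fixed architecture.

## 2 Related Work

Wang et al. (2017) introduced stochastic compositional gradient descent and the extrapolation step used by C-ADAM. With mean-square smooth samples, variance reduction later reached $\mathcal O(\delta^{-3/2})$ (Zhang & Xiao, 2019; Jiang et al., 2022). Fallah et al. (2020) proved $\mathcal O(\delta^{-3})$ for MAML and for a finite-difference variant, and Ji et al. (2022) treated several adaptation steps. General task distributions fall under conditional stochastic optimisation (Hu et al., 2021; He & Kasiviswanathan, 2023). These analyses assume sample Jacobians or Hessians that estimate their population counterparts, which fails for ReLU losses.

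The bias of pathwise derivatives at discontinuities is classical in simulation. So is the $1/h$ variance of finite differences with common random numbers (Glasserman & Yao, 1992; L'Ecuyer & Perron, 1994). Dauphin et al. (2024) showed empirically that the missing curvature of ReLU harms gradient penalties. We know of no earlier oracle complexity result for MAML with such losses.

The closest complexity results concern bilevel problems with a strongly convex inner problem and bounded-variance noise. Chen et al. (2025) use high-order finite differences there, and Kwon et al. (2024), Gu et al. (2026) and Wu et al. (2026) prove lower bounds. Those bounds do not transfer to our setting, where noise at nearby points must be correlated and one smooth loss serves at both levels.

Our solver combines finite differences, randomised multilevel sampling (Rhee & Glynn, 2015; Hu et al., 2021), and a higher-order form of extrapolation, also known as gradient transport (Cutkosky & Mehta, 2020). The lower bound follows the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). It borrows from Kwon et al. (2024) the idea of confining the signal to a narrow window. Its main new component is a multiscale chain built from a soft decision tree.

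## 3 Kink-Aware MAML

### 3.1 Problem Definition, Notation & Assumptions

A task $\tau\sim\mathcal P$ has data $\xi\sim\mathcal P_\tau$ and population loss $\mathcal L_\tau(x)=\mathbb E_\xi[\ell_\tau(x;\xi)]$. With $m$ adaptation steps of size $\alpha$, we study
$$\min_{x\in\mathbb R^p}\ \mathcal J(x)=\mathbb E_\tau[\mathcal J_\tau(x)],\qquad \mathcal J_\tau=\mathcal L_\tau\circ\Phi_\tau^m,\qquad \Phi_\tau(x)=x-\alpha\nabla\mathcal L_\tau(x).\tag{1}$$
Fix an integer $k\ge1$ and a bound $A\ge\alpha m$. Vector norms are Euclidean, derivatives carry operator norms, and $0/\|0\|=0$.

**Assumption 1 (Kinked samples).** Each $\ell_\tau(\cdot;\xi)$ is $M$-Lipschitz, and at every fixed point it is differentiable almost surely. For all $\tau,x,x'$,
$$\mathbb E_\xi\|\nabla\ell_\tau(x;\xi)-\nabla\ell_\tau(x';\xi)\|^2\le M^2\|x-x'\|.\tag{2}$$

Condition (2) allows jumps of constant size that occur with probability proportional to $\|x-x'\|$. By dominated convergence, sample gradients are unbiased.

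**Assumption 2 (Smooth populations).** The derivatives $\nabla\mathcal L_\tau,\dots,\nabla^{k+1}\mathcal L_\tau$ exist and are $M$-Lipschitz, and $\mathcal J(0)-\inf\mathcal J\le\Delta$.

For $k=1$ this is the usual Lipschitz-Hessian condition, imposed only after averaging over the data.

**Lemma 1.** *There is $L=L(M,A,k)$ such that $\mathcal J_\tau,\nabla\mathcal J_\tau,\dots,\nabla^k\mathcal J_\tau$ are $L$-Lipschitz. The same holds for $\mathcal J$.*

An algorithm may draw independent tasks, and independent samples from any task it has drawn. One *oracle call* returns $\nabla\ell_\tau(x;\xi)$ at a chosen point, for a new or previously used sample.

### 3.2 Algorithmic Development & Theoretical Results

Let $\mathsf p_0,\dots,\mathsf p_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$. We replace a Hessian-vector product by a difference that can cross kinks:
$$\mathsf H_h(x,v;\xi)=\frac{\|v\|}{h}\sum_{i=0}^k\mathsf p_i'(0)\,\nabla\ell_\tau\Big(x+\frac{ih}{k}\frac{v}{\|v\|};\xi\Big).$$

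**One task.** For an accuracy $\eta\in(0,1]$, put $h=\eta^{1/k}$ and $n=\lceil\eta^{-2}/h\rceil$. Write $\mathrm{Avg}[Z]$ for $m/n$ times the sum of $Z(\xi)$ over a $\mathrm{Poisson}(n/m)$ number of fresh samples. The random batch size lets most steps use no samples when $m$ is large. Starting from $\hat x^0=x$, compute
$$\hat x^{i+1}=\hat x^i-\alpha\,\mathrm{Avg}[\nabla\ell_\tau(\hat x^i;\cdot)],\qquad i=0,\dots,m-1.$$
Let $\hat v^m$ be the mean of $n$ fresh gradients at $\hat x^m$, and compute
$$\hat v^i=\hat v^{i+1}-\alpha\,\mathrm{Avg}[\mathsf H_h(\hat x^i,\hat v^{i+1};\cdot)],\qquad i=m-1,\dots,0.$$
The estimate of $\nabla\mathcal J_\tau(x)$ is $V_\eta(x,\tau)=\hat v^0$.

**Many tasks.** For a target accuracy $\epsilon$, draw one task and set
$$G(x)=V_1(x,\tau)+\sum_{l=1}^{\lceil\log_2(1/\epsilon)\rceil}\frac{I_l}{\pi_l}\big(V_{2^{-l}}(x,\tau)-V_{2^{1-l}}(x,\tau)\big),\qquad \pi_l=2^{-l(2+\frac1{2k})}.$$
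The $I_l\sim\mathrm{Bernoulli}(\pi_l)$ are independent, and a difference is computed only if $I_l=1$. Let $\bar G_K(x)$ be the mean of $K$ independent copies of $G(x)$.

> **Algorithm 1: K-MAML**
>
> 1. **Input:** $\epsilon\in(0,1)$.
> 2. **Initialisation:** $x_0=0$, $r=\epsilon^{1/k}$, $q=\lceil r/\epsilon\rceil$, $K=\lceil\epsilon^{-2}r^{-1/2}/q\rceil$, $T=\lceil\epsilon^{-2}\rceil$, and $\omega_i=\mathsf p_i(1/q)-\mathsf p_i(0)$.
> 3. **For** $t=0,\dots,T-1$:
>    - If $q$ divides $t$, restart with $y_t=\bar G_{qK}(x_t)$.
>    - Otherwise set $y_t=y_{t-1}+\sum_{i=0}^k\omega_i\,\bar G_K\big(x_{t-1}+\tfrac{iq}{k}(x_t-x_{t-1})\big)$.
>    - Set $x_{t+1}=x_t-\epsilon\,y_t/\|y_t\|$.
> 4. **Output:** a uniform choice $\tilde x$ among the $\lceil T/2\rceil$ iterates with smallest $\|y_t\|$.

**Theorem 1 (Main Result: Upper Bound).** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $M,A,\Delta,k$, such that for every $\delta\in(0,1)$, Algorithm 1 with $\epsilon=c\sqrt\delta$ satisfies*
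$$\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$$
*and makes at most $C\delta^{-3/2-1/k}$ oracle calls in expectation.*

**Theorem 2 (Main Result: Lower Bound).** *Fix $k,m\ge1$ and $\alpha,M,\Delta>0$. There is $c>0$ such that, for every sufficiently small $\delta$, some finite family of three-task problems satisfying Assumptions 1 and 2 has the following property. Any randomised algorithm that makes at most*
$$c\,\delta^{-3/2-1/k}$$
*expected calls on each member has $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2>\delta$ on some member.*

*This holds even if a call reveals the sample loss on the whole ball of radius $c\delta^{1/(2k)}$ around the query. The sample losses can be chosen continuous and piecewise affine. They can also be chosen $C^\infty$, with unbiased Hessians.*

**Proof Road-Map.** Both bounds have the same interpretation. Features of width $r=\epsilon^{1/k}$ can change the meta-gradient by $\epsilon$. Only a fraction $r$ of the samples need have a kink in such a window, so resolving one costs $\epsilon^{-2}/r$ calls. A descent path of length $1/\epsilon$ meets $1/(\epsilon r)$ windows, giving $\epsilon^{-3-2/k}$ in total. Lemmas 2 and 3 show that this many calls suffice. Lemma 4 supplies a landscape in which the windows must be resolved one after another. Remaining proofs are in Appendix A.

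#### 3.2.1 Preliminary Lemmas

In the analysis of Algorithm 1, $C$ depends only on $M,A,\Delta,k$.

**Lemma 2 (Estimator Properties).** *For every $x$ and $\tau$, $\mathbb E\|V_\eta(x,\tau)-\nabla\mathcal J_\tau(x)\|^2\le C\eta^2$, at expected cost at most $C\eta^{-2-1/k}$. Moreover,*
$$\|\mathbb EG(x)-\nabla\mathcal J(x)\|\le C\epsilon,\qquad\mathbb E\|G(x)\|^2\le Cr^{-1/2},$$
*and $G(x)$ has expected cost at most $Cr^{-1/2}$.*

**Lemma 3 (Tracking Property).** *The errors $e_t=y_t-\nabla\mathcal J(x_t)$ satisfy $\mathbb E\|e_t\|^2\le C\epsilon^2$.*

For the lower bound, put $\rho=3/2$ and fix two smooth functions.

- The gate $\sigma$ is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. In between, it is the logistic function of $\frac1{1-t}-\frac1{t-1/2}$. Hence $\sigma'\ge16\min(\sigma,1-\sigma)$.
- The ramp $\chi$ is odd, equals $t$ on $[-2,2]$, is concave and nondecreasing on $[0,\infty)$, and is constant on $[3,\infty)$.

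Set
$$a_j=40\cdot2^j-30(7/4)^j,\qquad f_0=\chi,\qquad f_j(t)=\rho^j\chi(t/\rho^j)-\rho^{j-1}\chi(t/\rho^{j-1})\quad(j\ge1).$$

Take a complete binary tree with leaves at height $0$ and root at height $H$. Each node $\nu$, of height $j(\nu)$, has a real variable $w_\nu$ and a gate value $s_\nu=\sigma(w_\nu/\rho^{j(\nu)})$. A random walk from the root turns right at $\nu$ with probability $s_\nu$, and left otherwise. It also makes a final turn at its leaf. Let $P_\nu$ be the probability that it visits $\nu$.

Let $\nu^+$ be the lowest ancestor whose left subtree contains $\nu$, with $w_{\nu^+}=0$ if there is none. Define $\phi=\sum_{j=0}^H\phi_j$, where
$$\phi_j(w)=\sum_{j(\nu)=j}P_\nu\mathcal R_\nu,\qquad\mathcal R_\nu=s_\nu\big(a_j+f_j(w_{\nu^+})\big)+\mathbf 1_{\{j=0\}}\chi(w_\nu).\tag{3}$$
Thus $\phi$ is the expected sum of the rewards $\mathcal R_\nu$ along the walk.

**Lemma 4 (Tree Property).** *Write $\partial_\nu=\partial/\partial w_\nu$. For an absolute constant $C_0$:*

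1. *$\partial_\nu\phi\ge0$ at every node, $\partial_\nu\phi\le C_0$ at every leaf, and $\sum_\nu|w_\nu|\,\partial_\nu\phi\le C_02^H$.*
2. *If $w_{\rm root}\le\frac12$, some node $\nu$ has either $w_\nu\le-\rho^{j(\nu)}$, or both $w_\nu\le\rho^{j(\nu)}$ and $\partial_\nu\phi\ge\frac12$.*

#### 3.2.2 Steps in Main Proof

**Proof of Theorem 1.** Lemma 1 gives
$$\mathcal J(x_{t+1})\le\mathcal J(x_t)-\epsilon\|y_t\|+\epsilon\|e_t\|+L\epsilon^2/2.$$
Summing over $t$,
$$S:=\frac1T\sum_t\|y_t\|\le(\Delta+L/2)\epsilon+\frac1T\sum_t\|e_t\|.$$
Every candidate for the output has $\|y_t\|\le2S$. By Lemma 3,
$$\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le8\,\mathbb ES^2+\frac4T\sum_t\mathbb E\|e_t\|^2\le C\epsilon^2.$$
Since $q\le T$, the algorithm uses at most $CKT$ copies of $G$, and $K\le C\epsilon^{-1}r^{-3/2}$. By Lemma 2, its expected cost is at most $C\epsilon^{-3}r^{-2}=C\epsilon^{-3-2/k}$. ∎

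The proof also permits an ADAM-style preconditioner. Multiplying the step by any history-dependent matrix between $c_0I$ and $I$, for fixed $c_0>0$, changes only the constants.

**Outline for Theorem 2.** We make $\epsilon r\phi$ the derivative of a task loss in an auxiliary coordinate $u$. An adaptation step then copies it into $\mathcal J$. The difficulty is that the loss must be one order smoother than $\mathcal J$, so it cannot contain a long chain at a single small scale.

The tree resolves this. Level $j$ has size $\mathcal O(2^j)$ and varies on scale $\rho^j$. Since $\rho^2>2$, the derivative bounds of the levels are summable. Since $\rho<2$, each level can offer enough reward to keep the descent going. We hide a random direction at every node and reveal those at the leaves only through rare, noisy samples. Appendix A.5 gives the full proof.

## 4 Use Case: ReLU Networks

### 4.1 Back-Propagation Follows the Wrong Field

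For $m=1$, the infinite-batch limit of the back-propagated meta-gradient is
$$\mathcal B(x)=\mathbb E_\tau\big[(I-\alpha\,\mathbb E_\xi\nabla^2\ell_\tau(x;\xi))\,\nabla\mathcal L_\tau(\Phi_\tau(x))\big].$$
A compositional solver follows the same field when it tracks the inner value perfectly and obtains Jacobians by automatic differentiation.

**Proposition 1.** *For each $\alpha\in(0,\frac12]$ there are two-task regression problems with one ReLU neuron such that, on $[-\frac14,\frac14]$:*

1. *the flow $\dot x=-\mathcal B(x)$ converges to a point where $\mathcal J'=\alpha/128$;*
2. *in a second problem, $\mathcal B(x)\mathcal J'(x)<0$ for $x\ne0$, and the flow converges to the unique maximiser of $\mathcal J$ on the interval.*

*Proof.* Let $\ell(x;a,y)=\frac12((a+x)_+-y)^2$, with $a$ uniform on $[-s,s]$, $s\in\{2,4\}$, and a smooth label $y=y(a)$. For $|x|<1$,
$$\mathcal L''(x)=\frac{s+x}{2s}-\frac{y(-x)}{2s},\qquad\text{whereas}\qquad\mathbb E\,\ell''(x)=\frac{s+x}{2s}.$$
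Choosing $y(a)=s-a-2sc$ on $[-1,1]$ gives $\mathcal L''=c$. The labels on $(1,s]$ let us set $\mathcal L'(0)$ freely.

Take two equally likely tasks: one with $s=4$ and $\mathcal L'=1+e+cx$, the other with $s=2$ and $\mathcal L'=-1+e+cx$. For $|c|,|e|\le\frac1{64}$ and $|x|\le\frac14$, both adapted points lie in $(-1,1)$. Therefore
$$\mathcal J'(x)=(1-\alpha c)^2(e+cx),\qquad
\mathcal B(x)=(1-\alpha c)\Big[\Big(1-\frac\alpha2-\frac{3\alpha x}{16}\Big)(e+cx)+\frac{\alpha x}{16}\Big].$$
For $(c,e)=(0,\alpha/128)$, $\mathcal B$ is increasing and vanishes in $(-\frac14,0)$. For $(c,e)=(-\alpha/32,0)$, $\mathcal B$ has the sign of $x$ and $\mathcal J'$ has the opposite sign. ∎

### 4.2 Networks Covered by Theorem 1

Consider the squared loss with bounded inputs $a$ and labels $y$. Let the weights be a smooth function of $x$, with bounded derivatives and values in a compact box. An example is a smooth clipping that equals the identity on a smaller box. All bounds on the data below are uniform over tasks.

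**Proposition 2.** *Assumptions 1 and 2 hold, with constants depending on the architecture, the box and the data bounds, in both of the following cases.*

- ***Case I: One hidden layer, $k=1$.*** *The network is $\sum_jc_j(w_j^{\mathsf T}a+b_j)_+$, and no $w_j$ vanishes on the box. The input density $\mu(a)$ and the function $\mu(a)\mathbb E[y\mid a]$ are Lipschitz on the whole input space.*
- ***Case II: Any depth, any $k$.*** *The pre-activations are $z_1=W_1a+b_1+\zeta_1$ and $z_l=W_l(z_{l-1})_++b_l+\zeta_l$, and the output is $c^{\mathsf T}(z_D)_+$. The offsets $\zeta$ are part of the sample. Their conditional density $\mu(\cdot\mid a,y)$ has uniformly bounded support and uniformly bounded derivatives up to order $k+2$.*

The algorithm does not need to know these densities.

**Implications.** Table 1 compares our result with earlier rates. The kinks raise the exponent from the smooth-sample compositional value $3/2$ by exactly $1/k$.

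| Method | Requirement on samples | Covers Proposition 2 | Complexity |
|---|---|---|---|
| Fallah et al. (2020) | Unbiased Hessians, bounded variance | No | $\mathcal O(\delta^{-3})$ |
| C-ADAM, fixed task set | Smooth $g_\xi$ | No | $\mathcal O(\delta^{-9/4})$ |
| Variance reduction, fixed task set | Mean-square smooth $g_\xi$ | No | $\mathcal O(\delta^{-3/2})$ |
| **K-MAML, any task distribution** | Assumption 1 | **Yes** | $\Theta(\delta^{-3/2-1/k})$ |

*Table 1: Oracle calls needed to reach squared gradient norm $\delta$.*

## 5 Conclusions and Future Work

We determined the oracle complexity of population MAML with kinked sample losses, at every order of population smoothness. Back-propagation does not solve this problem, while finite differences combined with extrapolation solve it optimally.

Two questions remain. The first is whether access to a network's pre-activations permits a faster dimension-free method. The second is the complexity of the few-shot objective, in which adaptation itself uses a fixed number of samples.

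## A Theoretical Results

### A.1 Proof of Lemma 1

First suppose that $\mathcal L_\tau$ is smooth, and put $n_{i,j}=\sup\|D^j\Phi_\tau^i\|$. For $1\le j\le k+1$, the chain rule gives
$$n_{i+1,j}\le(1+\alpha M)n_{i,j}+\alpha M\,Q_j(n_{i,1},\dots,n_{i,j-1}),$$
where $Q_j$ is a universal polynomial and $Q_1=0$. Since $\alpha m\le A$, induction on $j$ bounds $n_{i,j}$ in terms of $M,A,k$ for all $i\le m$. Composing with $\mathcal L_\tau$ bounds the derivatives of $\mathcal J_\tau$ of orders $1,\dots,k+1$.

In general, mollify $\mathcal L_\tau$. This preserves its Lipschitz bounds, and the resulting objectives converge in $C^k$. The bounds pass to the limit and survive averaging over tasks. ∎

### A.2 Proof of Lemma 2

The identity $\sum_i\mathsf p_i'(0)\varphi(i/k)=\varphi'(0)$ holds for polynomials of degree at most $k$. Apply it to the Taylor polynomial of $s\mapsto\nabla\mathcal L_\tau(x+shv/\|v\|)$, whose remainder on $[0,1]$ is at most $Mh^{k+1}$. Also, $\sum_i\mathsf p_i'(0)=0$, so we may subtract $\nabla\ell_\tau(x;\xi)$ from every term of $\mathsf H_h$ and use (2). These two observations give
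$$\|\mathbb E\mathsf H_h-\nabla^2\mathcal L_\tau(x)v\|\le Ch^k\|v\|,\qquad\mathbb E\|\mathsf H_h\|^2\le C\|v\|^2/h.\tag{4}$$

The Poisson average has mean $\mathbb EZ$ and variance $(m/n)\mathbb E\|Z\|^2$. With $x^i=\Phi_\tau^i(x)$,
$$\mathbb E\|\hat x^{i+1}-x^{i+1}\|^2\le(1+\alpha M)^2\,\mathbb E\|\hat x^i-x^i\|^2+\alpha^2M^2m/n.$$
Hence $\mathbb E\|\hat x^i-x^i\|^2\le C/n\le C\eta^2$.

The exact backward recursion is $v^m=\nabla\mathcal L_\tau(x^m)$ and $v^i=(I-\alpha\nabla^2\mathcal L_\tau(x^i))v^{i+1}$. It has $\|v^i\|\le C$ and $v^0=\nabla\mathcal J_\tau(x)$. Put $d_i^2=\mathbb E\|\hat v^i-v^i\|^2$, so that $d_m\le C\eta$. Split each backward step into its conditional mean and its noise. By (4), the Lipschitz Hessian, $h^k=\eta$ and $1/(nh)\le\eta^2$,
$$d_i^2\le\big((1+C\alpha)d_{i+1}+C\alpha\eta\big)^2+C\alpha\eta^2(1+d_{i+1}^2)\le(1+C\alpha)d_{i+1}^2+C\alpha\eta^2.$$
Thus $d_0\le C\eta$. The expected cost is at most $(k+3)n$.

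The mean of $G$ telescopes to the mean of its finest estimator, which proves the bias bound. The level-$l$ difference has second moment at most $C4^{-l}$. Taking the variance over the $I_l$ first,
$$\mathbb E\|G\|^2\le C+C\sum_l4^{-l}/\pi_l\le Cr^{-1/2}.$$
The expected cost is at most $C+C\sum_l\pi_l2^{l(2+1/k)}\le Cr^{-1/2}$. ∎

### A.3 Proof of Lemma 3

At a restart the claim follows from Lemma 2, because $qK\ge\epsilon^{-2}r^{-1/2}$.

At any other step, let $\varphi(s)=\nabla\mathcal J(x_{t-1}+sq(x_t-x_{t-1}))$. Since $q\epsilon\le2r$, Lemma 1 writes $\varphi$ as a polynomial of degree at most $k-1$ plus a remainder of norm at most $L(2rs)^k\le C\epsilon s$ on $[0,1]$. The weights $\omega_i$ reproduce the increment of the polynomial exactly, and $|\omega_i|\le C/q$. Consequently,
$$\Big\|\sum_i\omega_i\varphi(i/k)-\big(\varphi(1/q)-\varphi(0)\big)\Big\|\le C\epsilon/q.$$
The bias of $G$ adds at most $C\epsilon/q$. So $e_t-e_{t-1}$ is a vector of norm at most $C\epsilon/q$ plus a martingale difference of variance at most
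$$Cr^{-1/2}/(q^2K)\le C\epsilon^2/q.$$
Summing fewer than $q$ such increments proves the claim. ∎

### A.4 Proof of Lemma 4

The definition of $\chi$ gives $0\le f_j'\le1$, $|f_j|\le3\rho^j$ and $|t|f_j'(t)\le3\rho^j$. For a node $\nu$ of height $j$,
$$\partial_\nu\phi=P_\nu\Gamma_\nu\,\rho^{-j}\sigma'(w_\nu/\rho^j)+F_\nu,\tag{5}$$
where
$$\Gamma_\nu=a_j+f_j(w_{\nu^+})+E_{\rm right}-E_{\rm left},\qquad
F_\nu=\begin{cases}P_\nu\chi'(w_\nu),&j=0,\\ \sum_{\mu:\,\mu^+=\nu}P_\mu s_\mu f'_{j(\mu)}(w_\nu),&j\ge1.\end{cases}$$
Here $E_{\rm right}$ and $E_{\rm left}$ are the expected rewards of walks started at the two children, and are zero if $j=0$. Both lie in $[-3,\ 3+\sum_{i<j}(a_i+3\rho^i)]$. Since $a_j-\sum_{i<j}a_i=10(7/4)^j$,
$$C2^j\ge\Gamma_\nu\ge10(7/4)^j-9\rho^j\ge(7/4)^j.\tag{6}$$
This proves nonnegativity and the bound at leaves. The $P_\nu$ sum to one at each height, and $|t|\sigma'(t)$ is bounded. Hence
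$$\sum_\nu|w_\nu|\partial_\nu\phi\le C\sum_j(2^j+\rho^j)\le C_02^H.$$

Suppose that part 2 fails. Follow the path that turns right exactly when $s_\nu\ge\frac12$. Let $\gamma_j=\min(s_\nu,1-s_\nu)$ at its node of height $j$. If $\gamma_j>0$, then $w_\nu<\rho^j$, so (5) and (6) give
$$\tfrac12>\partial_\nu\phi\ge16P_\nu\gamma_j(7/6)^j.$$
Thus $P_\nu\ge\frac12$ implies $\gamma_j\le\frac1{16}(6/7)^j$. These bounds sum to less than $\frac7{16}$. By induction from the root, the random walk follows the entire path, including its final turn, with probability at least $\frac12$.

The path turns left at the root. Let $\nu$, of height $j$, be its last left turn. Then $w_\nu<\rho^j$, and our supposition gives $w_\nu>-\rho^j$. If $j=0$, then $F_\nu=P_\nu\ge\frac12$. If $j\ge1$, every later node $\mu$ on the path has $\mu^+=\nu$ and $P_\mu s_\mu\ge\frac12$. Therefore
$$F_\nu\ge\tfrac12\sum_{i<j}f_i'(w_\nu)=\tfrac12\chi'(w_\nu/\rho^{j-1})=\tfrac12.$$
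Either case is a contradiction. ∎

### A.5 Proof of Theorem 2

We first compute the meta-gradient of a simple confining task.

**Lemma 5.** *Let $\mathcal L(x)=bN(x)$, where $N(x)=(1+\sum_i\lambda_ix_i^2)^{1/2}$, $0<\lambda_i\le1$ and $0<bm\le\frac14$. With step size $1$,*
$$\partial_i(\mathcal L\circ\Phi^m)(x)=b\kappa_i\lambda_ix_i/N(x)$$
*for some $\kappa_i=\kappa_i(x)\in[\frac12,2]$. Coordinates with equal $\lambda_i$ have equal $\kappa_i$.*

*Proof.* The iterates are $x_i^t=\varrho_i^tx_i$ with $\varrho_i^t\in[\frac34,1]$. Thus $N_t=N(x^t)$ lies in $[\frac34N(x),N(x)]$. Write the backward vectors as $v_i^t=b\kappa_i^t\lambda_ix_i/N(x)$. Then $\kappa_i^m=\varrho_i^mN(x)/N_m\in[\frac34,\frac43]$, and
$$\kappa_i^t=\Big(1-\frac{b\lambda_i}{N_t}\Big)\kappa_i^{t+1}+\frac{b\varrho_i^t}{N_t^3}\sum_l\lambda_l^2\varrho_l^tx_l^2\kappa_l^{t+1}.$$
The last term lies between $0$ and $\frac43b\max_l\kappa_l^{t+1}$. Hence $\frac9{16}\le\kappa_i^0\le\frac43e^{1/3}<2$. The recursion depends on $i$ only through $\lambda_i$. ∎

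Rescaling the losses reduces the theorem to $\alpha=1$. We choose parameters in the following order: $b\le1/(4m)$ small, $\beta$ small, $\epsilon$ small, and an integer $d$ large. Below, $C$ may depend on $k,m,b$, but not on $\beta,\epsilon,d$. Put
$$r=\epsilon^{1/k}\le b/8,\qquad H=\lfloor\log_2(1/(\epsilon r))\rfloor.$$

#### Step 1: The instance

The variable $x$ consists of a scalar $u$ and one block $x_\nu=rz_\nu\in\mathbb R^d$ for each node. Draw independent directions $\theta_\nu$ uniformly from $\{\pm d^{-1/2}\}^d$.

Define $\Pi_R(z)=R\chi(\|z\|/R)\,z/\|z\|$. This map is $1$-Lipschitz, is the identity for $\|z\|\le2R$, and has norm at most $3R$. It also satisfies $\|D^i\Pi_R\|\le C_iR^{1-i}$. Use the radius $R_\nu=R_0:=32(C_0+1)$ at leaves and $R_\nu=R_*:=5/(\beta\epsilon r)$ elsewhere. We evaluate (3) at
$$w_\nu=\langle\theta_\nu,\Pi_{R_\nu}(z_\nu)\rangle.$$

Fix a smooth odd $\psi$ that equals $t$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $h_j=\min(r\rho^j,b/8)$, set
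$$\Lambda=\epsilon r\sum_{j=0}^Hh_j\,\psi(u/h_j)\,\phi_j,\qquad Q=\sum_\nu\rho^{-j(\nu)}\|z_\nu\|^2,\qquad N=\sqrt{1+\beta\epsilon rQ/8}.$$
The three equally likely tasks are
$$\mathcal L_1=bu+\beta\Lambda,\qquad\mathcal L_2=-bu,\qquad\mathcal L_3=b\sqrt{1+u^2}+bN.$$

Tasks 2 and 3 are noiseless. A sample of task 1 contains, independently for every leaf, a bit $B_\nu\sim\mathrm{Bernoulli}(r)$ and an independent vector $Y_\nu\in\{\pm d^{-1/2}\}^d$. The coordinates of $Y_\nu$ are independent, with $\mathbb EY_\nu=\epsilon\theta_\nu$. The sample loss is
$$\ell_1=\mathcal L_1+\beta\sum_{\text{leaves }\nu}\langle B_\nu Y_\nu-\epsilon r\theta_\nu,\,W_\nu\rangle,\qquad W_\nu=r\psi(u/r)P_\nu\Pi_{R_0}(z_\nu).\tag{7}$$

#### Step 2: The assumptions hold

Derivatives in this step are with respect to $x$, and have order $i\le k+2$. Since $R_\nu\ge\rho^{j(\nu)}$, we have $\|D^is_\nu\|\le C(r\rho^{j(\nu)})^{-i}$.

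Expand $D^iP_\nu$ by assigning each derivative to the height of an ancestor. Sum over the nodes of height $j$ from the bottom up. An undifferentiated height contributes $s+(1-s)=1$. A height $l$ differentiated $n$ times contributes at most $C(r\rho^l)^{-n}$. Therefore
$$\sum_{j(\nu)=j}\|D^iP_\nu\|\le C\Big(\sum_{l>j}(r\rho^l)^{-1}\Big)^i\le C(r\rho^j)^{-i}.\tag{8}$$
The rewards at height $j$ satisfy $\|D^i\mathcal R_\nu\|\le C2^j(r\rho^j)^{-i}$, so $\|D^i\phi_j\|\le C2^jh_j^{-i}$. It follows that
$$\|D^i\Lambda\|\le C\epsilon r\sum_j2^jh_j^{-k-1}\le C\epsilon r^{-k}\sum_j(2/\rho^2)^j+C\epsilon r2^H\le C.\tag{9}$$

By (8), $\sum_\nu\|D^iW_\nu\|\le Cr^{1-i}$. The coefficients $B_\nu Y_\nu-\epsilon r\theta_\nu$ have norm at most $2$ and expected norm at most $2r$. Hence
$$\|\nabla\ell_1\|\le b+C\beta,\qquad\mathbb E\|\nabla^2\ell_1(x)\|\le C\beta.$$
Integrating along a segment bounds the left side of (2) by $2(b+C\beta)C\beta\|x-x'\|$.

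The derivatives of $\mathcal L_2$ and $\mathcal L_3$ of orders $1,\dots,k+2$ are at most $b$ times a constant depending only on $k$. Finally, $|\mathcal J_1+\mathcal J_2|\le2mb^2+C\beta$, and $\mathcal J_3$ is minimised at $0$. Choosing $b$ and then $\beta$ small gives both assumptions, with $M/2$ and $\Delta/2$ in place of $M$ and $\Delta$.

#### Step 3: The gradient is large until the root is found

We claim that, for some $c_1>0$ independent of $\epsilon$ and $d$,
$$w_{\rm root}\le\tfrac12\quad\Longrightarrow\quad\|\nabla\mathcal J(x)\|\ge c_1\epsilon.\tag{10}$$

The function $\Lambda$ is supported in $|u|\le b/4$. If $|u|\le b/2$, the first step on task 1 moves $u$ below $-b/4$, and later steps decrease it further. Thus
$$\mathcal J_1+\mathcal J_2=-2mb^2-b\beta\,\partial_u\Lambda\qquad(|u|\le b/2).\tag{11}$$
Since $\Lambda$ is odd in $u$, (9) gives $|\partial_u^2\Lambda|\le C|u|$. For arbitrary $u$, (9) and the chain rule give $|\partial_u\mathcal J_1-b|\le C\beta$. Together these show
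$$|\partial_u(\mathcal J_1+\mathcal J_2)|\le C\beta\min(|u|,1).$$
Lemma 5 applies separately to the two summands of $\mathcal L_3$, and gives $|\partial_u\mathcal J_3|\ge\frac b3\min(|u|,1)$. For small $\beta$, this proves (10) when $|u|\ge r$, because $r\ge\epsilon$.

Now let $|u|<r$. Then $\partial_u\Lambda=\epsilon r\phi$. By (11) and Lemma 5, $3\nabla_{x_\nu}\mathcal J=b\beta\epsilon\,g_\nu$, where
$$g_\nu=-\nabla_{z_\nu}\phi+\frac{\kappa_\nu}{8N}\rho^{-j(\nu)}z_\nu,\qquad\kappa_\nu\in[\tfrac12,2].$$
We show $\|g\|\ge1/32$ in three cases.

*Case (a): $N\ge2$.* Here $Q\ge6N^22^H/\beta$. By concavity of $\chi$, the quantity $\langle z_\nu,\nabla_{z_\nu}w_\nu\rangle$ equals $w_\nu$ times a number in $[0,1]$. Lemma 4 therefore gives, for small $\beta$,
$$\langle z,g\rangle\ge\frac Q{16N}-C_02^H\ge\frac Q{32N}.$$
Since $\|z\|^2\le2^HQ$, we obtain $\|g\|\ge\sqrt Q/(32N2^{H/2})\ge1/32$.

In the remaining cases $N<2$, so $\kappa_\nu/(8N)\in[\frac1{32},\frac14]$ and every $\|z_\nu\|<R_*$.

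*Case (b): some leaf has $\|z_\nu\|\ge R_0$.* Then $\|g_\nu\|\ge R_0/32-C_0=1$.

*Case (c): every leaf has $\|z_\nu\|<R_0$.* All the maps $\Pi$ are then locally the identity, so
$$-\langle\theta_\nu,g_\nu\rangle=\partial_\nu\phi-\frac{\kappa_\nu}{8N}\rho^{-j(\nu)}w_\nu.$$
At the node supplied by Lemma 4, this is at least $\min(\frac1{32},\frac12-\frac14)$. This proves (10).

#### Step 4: A query reveals at most one new leaf

List the nodes as $\nu_1,\nu_2,\dots$ in left-to-right (in-order) order. Leaves have odd indices, and the root has index $2^H$. For odd $i<2^H$, call $x$ *$i$-blind* if $|w_{\nu_l}(x)|\le\frac14$ for all $l\ge i$.

On the ball of radius $r/8$ around such a point, all these variables have modulus below $\frac12$, so their gates vanish. This has three consequences.

- A term $P_\mu s_\mu(a_j+f_j(w_{\mu^+}))$ survives only if $\mu$ precedes $\nu_i$. If $\mu$ is a leaf, then $\mu^+$ is its immediate successor and also precedes $\nu_i$. If $j\ge1$ and $\mu^+$ does not precede $\nu_i$, then $f_j(w_{\mu^+})=0$.
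- A leaf $\nu_l$ with $l>i$ has $P_{\nu_l}=0$, because it lies in the right subtree of $\nu_{l-1}$.
- At $\nu_i$ we have $\chi(w_{\nu_i})=w_{\nu_i}$. Its contribution to $\beta\Lambda$ is $\beta\langle\epsilon r\theta_{\nu_i},W_{\nu_i}\rangle$, which cancels the centring term in (7).

Making these simplifications in (7) defines a function $\ell^{(i)}$ on the whole space. It agrees with $\ell_1$ on the $r/8$-ball around every $i$-blind point. It depends only on the $\theta_{\nu_l}$ with $l<i$, and on the products $B_{\nu_l}Y_{\nu_l}$ at leaves with $l\le i$.

#### Step 5: Each leaf is expensive

Let $c_2=1/(1000R_0^2)$ and $n_1=\lfloor c_2\epsilon^{-2}/r\rfloor$. Consider an algorithm making $n_*=2^{H-1}n_1$ calls, each of which reveals a ball of radius $r/8$. Divide the calls into stages $i=1,3,\dots,2^H-1$ of length $n_1$. Treat the output as one more query in the last stage.

In a *surrogate run*, answer task-1 calls in stage $i$ using $\ell^{(i)}$. If every surrogate query is blind for its stage, Step 4 and induction show that the surrogate and true runs coincide. We now bound the probability that some surrogate query is not blind.

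For $v$ independent of $\theta_\nu$ with $\|v\|\le3R$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\theta_\nu,v\rangle|>\tfrac14\big)\le2e^{-d/(288R^2)}.\tag{12}$$
Queries in stage $i$ are independent of $\theta_{\nu_l}$ for $l>i$. By (12) and a union bound, the probability of any violation at such a node tends to zero as $d\to\infty$.

It remains to treat $\nu_i$ during stage $i$. Its pairs $(B,Y)$ were not used earlier. In order of first use they are i.i.d. given $\theta_{\nu_i}$, and reusing a sample reveals no new pair. By Chernoff's bound, the stage sees more than $n_0=\lceil2c_2\epsilon^{-2}\rceil$ pairs with $B=1$ with probability at most $e^{-c_2\epsilon^{-2}/3}$.

Outside that event, its queries are functions of $n_0$ vectors $Y$ and of randomness independent of $\theta_{\nu_i}$. Compare with the law under which these vectors are uniform and independent of $\theta_{\nu_i}$. Under that law, (12) applies, and the likelihood ratio has second moment $(1+\epsilon^2)^{n_0d}$. By Cauchy–Schwarz, the probability of a violation is at most
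$$\Big[2(n_1+1)\exp\Big(\epsilon^2n_0d-\frac d{288R_0^2}\Big)\Big]^{1/2}.$$
For small $\epsilon$ we have $\epsilon^2n_0\le3c_2<1/(288R_0^2)$, so this also tends to zero as $d\to\infty$.

The total failure probability is therefore at most $2^He^{-c_2\epsilon^{-2}/3}+o_d(1)\le\frac14$. By (10), the output has gradient norm at least $c_1\epsilon$ with probability at least $\frac34$.

An algorithm with at most $n_*/4$ expected calls stops within $n_*$ calls with probability at least $\frac34$. Truncating or padding it to $n_*$ calls shows that, averaged over the directions,
$$\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\ge c_1^2\epsilon^2/2.$$
The same bound holds for some fixed choice of directions. Since $n_*\asymp\epsilon^{-3-2/k}$, taking $\epsilon=4\sqrt\delta/c_1$ proves the theorem for $C^\infty$ losses. Their Hessians are unbiased because the sample space is finite.

#### Step 6: Piecewise-affine losses

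Add a uniform $U\in[0,1]^p$ to each sample. Replace each sample loss $\ell$ by its piecewise-affine interpolant $\hat\ell$ on the standard (Kuhn) triangulation of the lattice $\varsigma(\mathbb Z^p+U)$, where $\varsigma>0$ is small.

Averaging over $U$ convolves $\ell$ with a probability density supported in a ball of radius $\varsigma\sqrt p$. The population smoothness bounds are therefore preserved, and $\mathcal J$ and $\nabla\mathcal J$ change uniformly by $\mathcal O(\varsigma\sqrt p)$.

The Hessians of $\ell$ are bounded, so $\|\nabla\hat\ell-\nabla\ell\|\le C'\varsigma$ for some $C'$ independent of $\varsigma$. Enlarging $C'$, two points lie in different simplices with probability at most $C'\|x-x'\|/\varsigma$. Otherwise their interpolated gradients agree. Hence
$$\mathbb E\|\nabla\hat\ell(x)-\nabla\hat\ell(x')\|^2\le2\,\mathbb E\|\nabla\ell(x)-\nabla\ell(x')\|^2+8C'^3\varsigma\|x-x'\|.$$
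For small $\varsigma$, both assumptions hold and (10) holds with $c_1/2$. Moreover, $\hat\ell$ on a ball of radius $r/16$ is determined by $U$ and by $\ell$ on the concentric ball of radius $r/8$. Step 5 then gives an expected squared gradient norm of at least $c_1^2\epsilon^2/8=2\delta$. ∎

### A.6 Proof of Proposition 2

By the chain rule, it suffices to prove the bounds for weights $\vartheta$ in the box. Losses and their gradients are bounded there.

In both cases every pre-activation has a bounded density, which gives almost-sure differentiability. For a fixed activation pattern, the gradient is a polynomial in $\vartheta$ with bounded coefficients. The patterns at $\vartheta$ and $\vartheta'$ differ only if some pre-activation has modulus at most $C\|\vartheta-\vartheta'\|$. This has probability $\mathcal O(\|\vartheta-\vartheta'\|)$, which proves (2).

*Case I.* Write $\tilde a=(a,1)$, $z_j=w_j^{\mathsf T}a+b_j$, and
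$$e(\vartheta,a)=\Big(\sum_jc_j(z_j)_+-\mathbb E[y\mid a]\Big)\mu(a).$$
This function is jointly Lipschitz and has compact support in $a$. The first derivatives of $\mathcal L$ are $\int e\,(z_j)_+\,da$ and $c_j\int_{z_j>0}e\,\tilde a\,da$.

Differentiating again produces two kinds of terms. The first are integrals, over intersections of at most two half-spaces, of bounded functions that are Lipschitz in $\vartheta$. They are Lipschitz because moving a half-space changes a bounded region by volume $\mathcal O(\|\vartheta-\vartheta'\|)$. The second are the boundary terms
$$\frac{c_j}{\|w_j\|}\int_{z_j=0}e\,\tilde a\tilde a^{\mathsf T}\,dS,$$
which back-propagation omits. They are Lipschitz because the integrand is Lipschitz with compact support and $\|w_j\|$ is bounded below. Thus $\nabla^2\mathcal L$ is bounded and Lipschitz.

*Case II.* The map $\zeta\mapsto z$ is triangular and preserves volume. Its inverse $\zeta(z,a,\vartheta)$ is affine in $\vartheta$, and
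$$\mathcal L(\vartheta)=\mathbb E_{a,y}\int\tfrac12\big(c^{\mathsf T}(z_D)_+-y\big)^2\,\mu\big(\zeta(z,a,\vartheta)\mid a,y\big)\,dz.$$
The integrand has uniformly bounded support in $z$ and bounded $\vartheta$-derivatives up to order $k+2$. Differentiating under the integral completes the proof. ∎
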